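\documentclass[letterpaper,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{EXAMPLE}{Example}[section]
\newenvironment{example}{\begin{EXAMPLE}\normalfont}{\end{EXAMPLE}}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\rrr}{\mathfrak{R}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of the Eigenvalue Bound \\ on the Minimum Pseudodistance \\ for $q$-ary PSK over AWGN}
\author{Claude}
\date{Autonomous unpublished manuscript}
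\maketitle

\begin{abstract}
We give a short proof of the eigenvalue bound of Skachek and Flanagan on the minimum pseudodistance of a linear code with $q$-ary phase-shift keying (PSK) over the additive white Gaussian noise (AWGN) channel. The hypotheses are theirs: a ring with cyclic additive group, the natural modulation mapping, and a regular parity-check matrix whose Tanner graph is connected and whose nonzero entries are not zero-divisors. One inequality between two finite sets takes the place of the fundamental cone, and the triangle inequality takes the place of the trigonometric estimates. Separately, we obtain the best possible constant in the bound when all nonzero entries are $\pm1$, which the hypotheses force for $q=2,3,4,6$.
\end{abstract}

\section{Introduction}
\subsection{Background}

The errors of a linear-programming (LP) decoder are caused by \emph{pseudocodewords}, which may be described as codewords on finite covers of the Tanner graph~\cite{VK-covers},~\cite{FSBG}. On the AWGN channel, the probability that a given pseudocodeword is preferred to the transmitted word is determined by its \emph{pseudodistance}~\cite{FKKR},~\cite{KSR}. One therefore wants lower bounds on the pseudodistance that can be computed from the parity-check matrix.

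Tanner~\cite{Tanner} bounded the minimum Hamming distance of a regular binary code in terms of two eigenvalues. Vontobel and Koetter~\cite{VK-bounds} showed that his bit-oriented bound also holds for the AWGN pseudoweight, and Kelley and Sridhara~\cite{KS} gave a parity-oriented counterpart. Skachek and Flanagan~\cite[Theorem~4.4]{SF} extended the bound of~\cite{VK-bounds} to $q$-ary PSK.

Their proof, which is modelled on~\cite{VK-bounds}, is the only one we know of for the $q$-ary theorem. It begins by estimating a trigonometric expansion of the pseudodistance. It then derives the linear inequalities of the fundamental cone, converts them into a quadratic inequality, and compares the result with an eigenvector expansion.

In this work, we prove the same theorem with two simplifications. First, the quadratic inequality is obtained directly, by intersecting the supports seen by two copies of one parity check (Section~\ref{sec:ineq}). This single count replaces Theorem~3.1, Corollary~3.2 and Lemmas~4.1 and~4.2 of~\cite{SF}, and no cone inequality is needed. Second, the pseudodistance is kept in the geometric form in which it arises in~\cite{FKKR},~\cite{KSR}, so that there are no cross terms to estimate (Section~\ref{sec:individual}). The final spectral step is the standard one, as in the earlier proofs.

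The last two sections are not needed for the main theorem. Section~\ref{sec:lp} proves the LP bound that is sketched in~\cite{SF}, and Section~\ref{sec:pm} improves the eigenvalue bound for matrices with entries $0,\pm1$.

\subsection{Basic Definitions}

Let $\rrr$ be a ring with identity and with $q\ge2$ elements, whose additive group is generated by an element $\beta$. Put
\[
\omega=e^{2\pi\sqrt{-1}/q}, \qquad \gamma=1-\cos(2\pi/q).
\]
The symbol $k\beta$ is transmitted as $\cM(k\beta)=\omega^k$.

Let $\cH$ be an $m\times n$ parity-check matrix over $\rrr$, where $n\ge2$. Its columns are indexed by $\cI$, its rows by $\cJ$, and $\cI_j$ is the support of row $j$. \emph{Throughout, no nonzero entry of $\cH$ is a zero-divisor.} The matrix is \emph{$(c,d)$-regular} if all its columns have weight $c$ and all its rows have weight $d$. Its Tanner graph joins the variable vertex $u_i$ to the check vertex $v_j$ whenever $i\in\cI_j$.

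Write $\cH_s$ for the real $0/1$ matrix with the same support as $\cH$. Let $\cL=\cH_s^T\cH_s$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Vectors are columns.

\begin{definition}
An \emph{$M$-cover} of the Tanner graph consists of $M$ copies of each vertex and, for each edge $u_iv_j$, a perfect matching between the copies of $u_i$ and those of $v_j$.
\end{definition}

\begin{definition}
A \emph{pseudocodeword} $\bp$ assigns a symbol of $\rrr$ to each variable vertex of some $M$-cover, so that at every copy of every check $v_j$,
\begin{equation}
\sum_{i\in\cI_j}\xi_i\,\cH_{j,i}=0,
\label{eq:check}
\end{equation}
where $\xi_i$ is the symbol on the adjacent copy of $u_i$. We write $f_i(k)$ for the fraction of copies of $u_i$ that carry $k\beta$.
\end{definition}

\begin{definition}
The \emph{pseudodistance} $d_q(\bp)$ of a nonzero pseudocodeword is given by
\begin{equation}
d_q^2(\bp)=\frac{\bigl(2\sum_{i}\re z_i\bigr)^2}{\sum_{i}|z_i|^2},
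\quad z_i=1-\sum_{k=0}^{q-1}f_i(k)\,\omega^k .
\label{eq:def}
\end{equation}
Its infimum over all nonzero pseudocodewords is the \emph{minimum pseudodistance} $d_{\min,q}$.
\end{definition}

This is the quantity $S^2/V$ of~\cite[(5)--(7)]{SF}, where $S=2\sum_i\re z_i$ and $V=\sum_i z_i\overline{z_i}$ are written out in cosines.

\section{A Bound for Individual Pseudocodewords}
\label{sec:individual}

From now on, fix a nonzero pseudocodeword $\bp$. Let $x_i=\sum_{k\ne0}f_i(k)$ be the fraction of copies of $u_i$ that carry a nonzero symbol, and let $\bx=(x_i)_{i\in\cI}$. Since the $f_i(k)$ sum to one,
\begin{equation}
z_i=\sum_{k=1}^{q-1}f_i(k)\,(1-\omega^k).
\label{eq:z}
\end{equation}
Each factor $1-\omega^k$ here has real part at least $\gamma$ and modulus at most $2$. Thus $\re z_i\ge\gamma x_i$ and $|z_i|\le2x_i$, and~(\ref{eq:def}) gives
\begin{equation}
d_q^2(\bp)\ge\gamma^2\,\frac{\|\bx\|_1^2}{\|\bx\|_2^2},
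\label{eq:individual}
\end{equation}
which is inequality (10) of~\cite{SF}.

\section{An Inequality for Pseudocodewords}
\label{sec:ineq}

If $A$ and $B$ are finite sets and $|A|\ne1$, then
\begin{equation}
|A|\,|B|\ge2\,|A\cap B| .
\label{eq:sets}
\end{equation}
Indeed, either $A$ is empty, or $|A|\ge2$ and $|B|\ge|A\cap B|$.

\begin{lemma}
\label{lem:quadratic}
If every column of $\cH$ has weight $c$, then
\[
\bx^T\cL\bx\ge2c\,\|\bx\|_2^2 .
\]
\end{lemma}

\begin{IEEEproof}
Choose a copy of $v_j$ uniformly at random, and let $A=\{i\in\cI_j:\xi_i\ne0\}$. Its neighbour among the copies of $u_i$ is uniform, so $\Pr(i\in A)=x_i$ for $i\in\cI_j$. Also $|A|\ne1$, since $A=\{i\}$ would make $\cH_{j,i}$ a zero-divisor by~(\ref{eq:check}). Let $B$ be the set obtained from a second, independent choice. The expectation of~(\ref{eq:sets}) is
\[
\Bigl(\sum_{i\in\cI_j}x_i\Bigr)^2\ge2\sum_{i\in\cI_j}x_i^2 .
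\]
Summed over $j$, the left side is $\|\cH_s\bx\|_2^2=\bx^T\cL\bx$ and the right side is $2c\,\|\bx\|_2^2$.
\end{IEEEproof}

For an ordinary codeword we have $A=B$, and~(\ref{eq:sets}) becomes the inequality $|A|^2\ge2|A|$ behind Tanner's bound~\cite{Tanner}. His argument thus reaches pseudocodewords through the familiar device of taking two independent samples.

\section{Eigenvalue Bound}
\label{sec:eigenvalue}

Suppose that $\cH$ is $(c,d)$-regular and its Tanner graph is connected. Then $\cL$ is nonnegative and irreducible, with all row sums equal to $cd$. By the Perron--Frobenius theorem, $\lambda_1=cd$ is a simple eigenvalue, with the all-ones eigenvector $\one$. We can now prove the main theorem of~\cite{SF}.

\begin{theorem}
\label{thm:main}
Let $\cH$ be $(c,d)$-regular, with a connected Tanner graph and no zero-divisor among its nonzero entries. Then
\[
d_{\min,q}^2\ge\bigl(1-\cos(2\pi/q)\bigr)^2\cdot n\cdot\frac{2c-\lambda_2}{\lambda_1-\lambda_2}.
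\]
\end{theorem}

\begin{IEEEproof}
The only positive eigenvalue of the symmetric matrix $\cL-\lambda_2I$ is $\lambda_1-\lambda_2$, with unit eigenvector $\one/\sqrt n$. Together with Lemma~\ref{lem:quadratic}, this gives
\begin{equation}
(2c-\lambda_2)\|\bx\|_2^2\le\bx^T(\cL-\lambda_2I)\bx\le\frac{\lambda_1-\lambda_2}{n}\|\bx\|_1^2 .
\label{eq:spectral}
\end{equation}
Substitute the resulting bound on $\|\bx\|_1^2/\|\bx\|_2^2$ into~(\ref{eq:individual}).
\end{IEEEproof}

\begin{example}
For $q=2$ we have $\gamma^2=4$, and $d_2^2(\bp)/4$ is the AWGN pseudoweight. Theorem~\ref{thm:main} is then the bound of Vontobel and Koetter~\cite{VK-bounds}.
\end{example}

\section{Linear-Programming Bound}
\label{sec:lp}

The other bound of Skachek and Flanagan~\cite[Theorem~5.1]{SF} requires neither regularity nor connectivity. They refer to~\cite{VK-bounds} for the details, and we include that argument for completeness. Here the cone inequalities
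\begin{equation}
2y_\ell\le\sum_{i\in\cI_j}y_i \qquad (j\in\cJ,\ \ell\in\cI_j)
\label{eq:cone}
\end{equation}
are part of the statement. Let $\cK_1$ be the set of nonnegative $n\times n$ matrices with entries summing to one, in which every row and every column, read as a vector $\by$, satisfies~(\ref{eq:cone}).

\begin{theorem}
If no nonzero entry of $\cH$ is a zero-divisor, then every nonzero pseudocodeword $\bp$ satisfies
\[
d_q^2(\bp)\ge\frac{\bigl(1-\cos(2\pi/q)\bigr)^2}{\max_{Y\in\cK_1}\tr Y}.
\]
\end{theorem}

\begin{IEEEproof}
In~(\ref{eq:sets}), take $B=\{\ell\}$ and the random set $A$ from the proof of Lemma~\ref{lem:quadratic}. Taking expectations shows that $\bx$ satisfies~(\ref{eq:cone}). Hence $\bx\bx^T/\|\bx\|_1^2$ belongs to $\cK_1$. Its trace is $\|\bx\|_2^2/\|\bx\|_1^2$, so the claim follows from~(\ref{eq:individual}).
\end{IEEEproof}

\section{Improved Bound for Coefficients $\pm1$}
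\label{sec:pm}

When the nonzero entries of $\cH$ are $\pm1$, we can weight each symbol by the distance of its signal point from $1$. This raises the constant $\gamma^2$ to $2\gamma$, a strict gain for $q\ge3$.

\begin{theorem}
\label{thm:pm}
Let $\cH$ be $(c,d)$-regular, with a connected Tanner graph and all entries in $\{0,1,-1\}$. Then
\[
d_{\min,q}^2\ge2\bigl(1-\cos(2\pi/q)\bigr)\cdot n\cdot\frac{2c-\lambda_2}{\lambda_1-\lambda_2}.
\]
\end{theorem}

\begin{IEEEproof}
Put $w(a)=|1-\cM(a)|$ and $r_i=\sum_kf_i(k)w(k\beta)$. The vector $\br$ is nonnegative and nonzero. Since $w(-a)=w(a)$ and $w(a+b)\le w(a)+w(b)$, equation~(\ref{eq:check}) gives
\[
2w(\xi_\ell)\le\sum_{i\in\cI_j}w(\xi_i) \qquad (\ell\in\cI_j).
\]
Averaging over the copies of $v_j$ yields $2r_\ell\le\sum_{i\in\cI_j}r_i$. As in~\cite{VK-bounds},~\cite{SF}, multiply by $r_\ell$ and sum over $\ell\in\cI_j$ and $j\in\cJ$ to get $2c\|\br\|_2^2\le\br^T\cL\br$. Therefore~(\ref{eq:spectral}) holds with $\br$ in place of $\bx$.

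For $1\le k\le q-1$,
\[
2\re(1-\omega^k)=|1-\omega^k|^2\ge\sqrt{2\gamma}\,|1-\omega^k| .
\]
By~(\ref{eq:z}), we have $2\re z_i\ge\sqrt{2\gamma}\,r_i$ and $|z_i|\le r_i$. Thus $d_q^2(\bp)\ge2\gamma\|\br\|_1^2/\|\br\|_2^2$, and~(\ref{eq:spectral}) for $\br$ completes the proof.
\end{IEEEproof}

\begin{example}
The ring $\rrr$ is isomorphic to $\mathbb{Z}_q$. For $q=2,3,4,6$, every nonzero element other than $\pm1$ is a zero-divisor, so Theorem~\ref{thm:pm} applies whenever Theorem~\ref{thm:main} does. For $q=3$ it gives the constant $3$, which is found by a separate calculation in~\cite[Examples~2.2 and~4.2]{SF}. For $q=4$ it raises the constant from $1$ to $2$, and for $q=6$ from $1/4$ to $1$.
\end{example}

\begin{example}
Let $\cH$ be the signed vertex--edge incidence matrix of the complete graph on four vertices. Then $n=6$, $c=2$, $d=3$ and $\cH_s\cH_s^T=2I+\one\one^T$, so $\lambda_1=6$ and $\lambda_2=2$. Theorem~\ref{thm:pm} gives $d_{\min,q}^2\ge6\gamma$. A flow of value $\beta$ around a triangle is a codeword with three nonzero entries, each $\pm\beta$, and its squared pseudodistance is $6\gamma$. The constant in Theorem~\ref{thm:pm} is therefore best possible for every $q$.
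\end{example}

\end{document}
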